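# The Size of Pivot-and-Coloring Search Trees for the Maximum Edge-Weighted Clique Problem on Its Tractable Hereditary Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Xiao, and Zhou proved that the maximum edge-weighted clique problem (MEWCP) is NP-hard on cocktail party graphs, and designed the branch-and-bound solver MEWCat. We ask how well their search scheme can perform once these hard graphs are forbidden. For fixed $t$, MEWCP with positive weights is polynomial-time solvable on graphs with no induced cocktail party graph $CP_t$. We consider all search trees that prune by a pivot among the candidates or by one of three coloring bounds, including that of MEWCat. (1) On some weighted $CP_5$-free graphs, every such tree has $n^{\Omega(\log n/\log\log n)}$ nodes, even if the optimum is known in advance. These graphs are complements of bipartite graphs. (2) For every fixed $t$, every $CP_t$-free graph has such a tree with $n^{O(\log n/\log\log n)}$ nodes, which can be built in time of the same form. Hence, for every fixed $t\ge5$, the best search tree has worst-case size $n^{\Theta(\log n/\log\log n)}$.

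## Introduction

Given a graph with positive edge weights, the *maximum edge-weighted clique problem* (MEWCP) asks for a clique whose edges have the largest total weight. The *cocktail party graph* $CP_t$ is the complete graph on $2t$ vertices minus a perfect matching.

Liu, Xiao, and Zhou (2024) proved two theorems on MEWCP. The first is NP-hardness for minimum degree $n-2$, and the graphs in their reduction are cocktail party graphs. The second is a running-time bound of $O^*(3^{n/3})$ for their solver MEWCat.

On hereditary graph classes, cocktail party graphs are the only source of hardness: forbidding any one of them makes MEWCP polynomial-time solvable. This suggests a question linking the two theorems. *If a cocktail party graph is forbidden, can the search be made polynomial by a good choice of pivots, colorings and branching orders? If not, how small can it be?*

Several earlier works are related. Chvátal (1977) proved lower bounds for families of branching algorithms using random graphs. For the clique enumeration algorithm of Bron and Kerbosch (1973), Conte and Tomita (2022) ruled out polynomial delay through a change of pivoting strategy, unless P = NP. A recent preprint (arXiv:2612.18083) shows that the standard pivot rule can make $2^{\Omega(\sqrt n)}$ calls on graphs with $O(n^{3/2})$ maximal cliques. Ciccarelli et al. (2025) showed that coloring bounds for MEWCP can exceed the optimum by an arbitrary factor. Bergougnoux, Korhonen, and Razgon (2023) related optimal branching trees for independent sets to a depth parameter.

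Branching also bounds the homology of clique complexes. Januszkiewicz and Świątkowski (2003) constructed $CP_2$-free graphs with homology in arbitrarily high dimension. Adiprasito, Nevo, and Tancer (2020) bounded the total Betti number of $CP_t$-free graphs by $n^{O(\log n)}$ for $t=2$, and by a subexponential function for larger $t$. To our knowledge, the size of optimal search trees on $CP_t$-free graphs has not been determined.

Our contributions are as follows (see Table 1).

- We construct $CP_5$-free instances that need $n^{\Omega(\log n/\log\log n)}$ nodes under every choice of pivots, colorings and orders in the framework defined below. In particular, MEWCat is not polynomial on this tractable class.
- We give a branching rule with $n^{O(\log n/\log\log n)}$ nodes for every fixed $t$. A standard halving argument gives $n^{O(\log n)}$. The saving comes from a rank function on pairs of cliques.
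- As a consequence, we bound the total Betti number by $n^{O(\log n/\log\log n)}$ for every fixed $t$.

| Graphs | Complexity of MEWCP | Best search tree, worst case |
|---|---|---|
| $CP_t$-free, $2\le t\le4$ | P | $n^{O(\log n/\log\log n)}$ (Theorem 2) |
| $CP_t$-free, fixed $t\ge5$ | P | $n^{\Theta(\log n/\log\log n)}$ (Theorems 1 and 2) |

Table 1: Search trees that prune by pivots and coloring bounds.

## Preliminaries

Let $G=(V,E,w)$ have $n$ vertices and positive edge weights, and let $N(v)$ be the set of neighbors of $v$. A vertex $v$ is *complete* to a set $U$ if $U\subseteq N(v)$. A set is complete to $U$ if all its vertices are. We write $W(C)$ for the weight of a clique $C$, $W(C,v)$ for $\sum_{u\in C}w(u,v)$, and OPT for the optimum. A maximum over an empty set is $0$.

A graph is *$CP_t$-free* if it has no induced $CP_t$. For $S\subseteq V$, let $\mu(S)$ be the number of maximal cliques of $G[S]$, with $\mu(\emptyset)=1$. This number does not increase when $S$ shrinks. For a clique $K\subseteq S$, exactly $\mu(S\cap\bigcap_{v\in K}N(v))$ maximal cliques of $G[S]$ contain $K$.

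We use three known results.

**Fact 1** (Balas and Yu 1989). A $CP_t$-free graph has at most $n^{2t}$ maximal cliques.

**Fact 2** (Wagon 1980, in complementary form). A $CP_t$-free graph with independence number at most $k$ can be partitioned into at most $k^{2t}$ cliques.

**Fact 3** (Sauer 1972; Shelah 1972). A family of more than $\sum_{i<t}\binom si$ subsets of an $s$-set *shatters* some $t$-set $T$. That is, every subset of $T$ is the intersection of $T$ with a member of the family.

## Computational Complexity

The following combination of known results identifies the classes we study. A class is *hereditary* if it is closed under induced subgraphs.

**Proposition 1.** *On a hereditary class, MEWCP is NP-hard if the class contains every $CP_t$, and is polynomial-time solvable otherwise.*

*Proof.* The first case is the reduction in Theorem 1 of Liu, Xiao, and Zhou (2024). In the second case, the class is $CP_t$-free for some $t$. An optimal clique is maximal. By Fact 1 and the algorithm of Tsukiyama et al. (1977), all maximal cliques can be listed in polynomial time. $\square$

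## The Branch-and-Bound Framework

A search node is a pair $(C,S)$, where $C$ is a clique and the candidate set $S$ is complete to $C$. The root is $(\emptyset,V)$. Each node selects an ordered, possibly empty *branching set* $B=\{v_1,\dots,v_b\}\subseteq S$. Its $j$-th child is
$$\bigl(C\cup\{v_j\},\ (S\setminus\{v_1,\dots,v_{j-1}\})\cap N(v_j)\bigr).$$
The *pruned set* is $P=S\setminus B$.

Let $I_1,\dots,I_r$ partition $P$ into independent sets, and let $\tau(v)$ be the index of the part containing $v$. Split the weight of each edge of $G[P]$ into nonnegative shares for its two endpoints. Let $\gamma(v)$ be $W(C,v)$ plus the shares of $v$, and let
$$\sigma(v)=W(C,v)+\sum_{i<\tau(v)}\max_{u\in I_i\cap N(v)}w(u,v).$$
We consider three coloring bounds:
$$UB_1=W(C)+\sum_i\max_{v\in I_i}\gamma(v),\qquad UB_2=W(C)+\sum_i\max_{v\in I_i}\sigma(v),$$
$$UB_3=W(C)+\max_{v\in P}\Bigl(W(C,v)+\sum_{i<\tau(v)}\max_{u\in I_i\cap N(v)}\bigl(\sigma(u)+w(u,v)\bigr)\Bigr).$$
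They are due to San Segundo et al. (2019), Shimizu, Yamaguchi, and Masuda (2020), and Liu, Xiao, and Zhou (2024), respectively.

A *search tree* is a tree generated as above in which every nonempty pruned set satisfies one of two rules.

- *Pivot rule:* some $u\in S$ is complete to $P$. Equivalently, $B\supseteq S\setminus N(u)$.
- *Bound rule:* for some partition and some splitting, one of $UB_1,UB_2,UB_3$ is at most OPT.

Every run of MEWCat produces a search tree. Its function *GetBranchesDegree* obeys the pivot rule, and *GetBranches* obeys the bound rule with $UB_3$. Our definition allows unlimited effort in making the choices at each node. It does not include other reductions, memoization, or the Bron–Kerbosch practice of pivoting on a vertex deleted at an ancestor.

## A New Lower Bound

We build a graph with nested blocks, such that every vertex of a block is complete to a large sub-block. Including a vertex then leaves a smaller instance of the same kind. The difficulty is to do this without creating a large cocktail party graph.

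Let $p$ be a large prime, and let $\Sigma=\mathbb F_p^2$. For each $c\in\mathbb F_p$, define a strict partial order on $\Sigma$. We write $\alpha<_c\beta$ if the two points lie on a common line of slope $c$, and the first coordinate of $\alpha$ precedes that of $\beta$ in the list $c+1,c+2,\dots,c+p=c$. Two distinct points are comparable in at most one of these orders.

Let $D=p-2$, which is odd. For each word $x\in\Sigma^D$, fix a value $c(x)\in\mathbb F_p$ that is not the first coordinate of any letter of $x$. Then every letter of $x$ has a successor under $<_{c(x)}$.

The graph $G_p$ consists of two cliques $\{a_x:x\in\Sigma^D\}$ and $\{b_x:x\in\Sigma^D\}$, called its *sides*. The vertices $a_x$ and $b_x$ are not adjacent. If $x$ and $y$ first differ at position $i$, then $a_x$ and $b_y$ are adjacent exactly when
$$i\text{ is odd and }x_i<_{c(x)}y_i,\qquad\text{or}\qquad i\text{ is even and }y_i<_{c(y)}x_i.$$

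**Lemma 1.** *$G_p$ is $CP_5$-free.*

*Proof.* An induced $CP_r$ consists of nonadjacent pairs $(a_{x^j},b_{y^j})$, $1\le j\le r$, with $a_{x^j}$ adjacent to $b_{y^l}$ whenever $j\ne l$. For $r\ge2$, its *split* is the first position where the $2r$ words do not all agree.

Suppose that the split $i$ is odd. Put $\alpha_j=x^j_i$, $\beta_j=y^j_i$ and $c_j=c(x^j)$. By the adjacency rule,
$$\alpha_j\le_{c_j}\beta_l\ \text{ for all }l\ne j,\qquad\text{and}\qquad\alpha_j\not<_{c_j}\beta_j.\tag{1}$$
The $\beta_j$ are not all equal. Otherwise, (1) would force every $\alpha_j$ to equal their common value, contrary to the choice of $i$. We make two claims.

*(i) If $r\ge3$, the values $c(x^j)$ are not all equal.* Suppose they all equal $c$. Choose $\beta_j\ne\beta_l$. By (1) for a third index, these points lie on a line of slope $c$, so we may assume $\beta_l<_c\beta_j$. Then $\alpha_j\le_c\beta_l<_c\beta_j$, contradicting (1).

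*(ii) If $r\ge4$, at least $r-1$ of the values $c(x^j)$ are equal.* Any three of the $\beta_l$ are collinear, by (1) for a fourth index. Thus they all lie on a unique line $\Lambda$. For all indices $j$ but at most one, the set $\{\beta_l:l\ne j\}$ contains two distinct points. For each such $j$, (1) shows that $c_j$ is the slope of $\Lambda$.

When the split is even, the same argument proves (i) and (ii) for the values $c(y^j)$.

Now suppose there is an induced $CP_5$. Assume its split is odd, as the other case is symmetric. By (ii), four of its pairs have equal $c(x^j)$. By (i), the $CP_4$ they induce has an even split. By (ii), three of these pairs also have equal $c(y^j)$. By (i), the split of the resulting $CP_3$ is neither odd nor even, a contradiction. $\square$

Next, we define the weights. For each $z\in\Sigma^{D-1}$, choose a word $x\in\Sigma^D$ extending $z$. Obtain $y$ by replacing the last letter of $x$ with its $<_{c(x)}$-successor. Since $D$ is odd, $a_xb_y$ is an edge, which we call *heavy*. The heavy edges form a matching. Ciccarelli et al. (2025) also use a heavy matching between two cliques to weaken coloring bounds.

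For any $n\ge2p^{2D}$, add vertices adjacent to all others until there are $n$ vertices. The graph remains $CP_5$-free and remains a union of two cliques. Give the heavy edges weight $n^2$ and all other edges weight $1$.

**Lemma 2.** *A pruned set containing seven heavy edges does not satisfy the bound rule.*

*Proof.* Consider the heavy edges of two words $z\ne z'$ that first differ at position $i$. If they lay in one clique, the two other edges between their opposite sides would give $z_i<_cz'_i$ and $z'_i<_{c'}z_i$ for some $c,c'$. This is impossible. Hence a clique has at most one heavy edge, and $\mathrm{OPT}<2n^2$.

From each of the seven edges, select the endpoint with larger $\tau$. It has $\sigma\ge n^2$. Four selected vertices lie on the same side, so they are pairwise adjacent and belong to distinct parts. Thus $UB_2\ge4n^2$. Taking $v$ to be the last of the four gives $UB_3\ge3n^2$.

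For $UB_1$, select instead an endpoint whose share is at least $n^2/2$. Again four lie on the same side, so $UB_1\ge2n^2$. $\square$

Let $h=\lfloor D/4\rfloor$ and $M=p^{2(D-2h)}$. For $0\le i\le h$, a *block of level $i$* consists of all $a_x$ and $b_x$ such that $x$ has a given prefix of length $2i$.

**Lemma 3.** *Let $U$ be a block of level $i<h$. Then:*

*(a) every vertex of $U$ is complete to some block $U'\subseteq U$ of level $i+1$;*

*(b) every vertex of $U$ has at least $M$ non-neighbors in $U$;*

*(c) $U$ contains at least $M$ heavy edges.*

*Proof.* Take the prefix of $x$ of length $2i+2$. For $a_x$, replace the letter at position $2i+1$ by its $<_{c(x)}$-successor. For $b_x$, do so at position $2i+2$. The new prefix defines a block as in (a).

For (b), replace the same letter by a point off the line of slope $c(x)$ through it. The vertex then has no neighbor on the opposite side of the resulting block. That side has $p^{2(D-2i-2)}\ge M$ vertices.

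Finally, $U$ contains $p^{2(D-1-2i)}\ge M$ heavy edges. $\square$

**Theorem 1.** *For every sufficiently large $n$, there is a $CP_5$-free complement of a bipartite graph, with $n$ vertices and weights in $\{1,n^2\}$, on which every search tree has $n^{\Omega(\log n/\log\log n)}$ leaves.*

*Proof.* Use the instance above with the largest prime $p$ satisfying $2p^{2(p-2)}\le n$. By Bertrand's postulate, $p=\Theta(\log n/\log\log n)$. Let $L=\lfloor M/(2h)\rfloor$, and fix a search tree. We prove the following claim by induction on $|S|$.

> Let $0\le i<h$ and $0\le\ell\le L$. If a block $U$ of level $i$ satisfies $|U\setminus S|\le(i+1)L-\ell$, then the subtree at $(C,S)$ has at least $\ell L^{h-i-1}$ leaves.

Let $B$ be the branching set of the node, and let $g=|B\cap U|$. Consider one of the first $\min\{g,\ell\}$ vertices of $B\cap U$, and its block $U'$ from Lemma 3(a). The candidate set of its child misses at most $(i+1)L$ vertices of $U'$. The subtree of this child therefore has at least $L^{h-i-1}$ leaves. This is trivial if $i+1=h$, and otherwise it is the induction hypothesis with parameters $i+1$ and $L$. If $g\ge\ell$, the claim follows.

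Suppose $g<\ell$. Then
$$|U\setminus P|\le(i+1)L-(\ell-g)<hL\le M/2.$$
By Lemma 3(c), $P$ contains at least $M/2\ge7$ heavy edges. By Lemma 2, it must satisfy the pivot rule, so some $u\in S$ is complete to $P$. We have $u\in B$, and $u\notin U$ by Lemma 3(b).

Thus the child of $u$ is not among the $g$ children already counted. Its candidate set contains $P$, so by induction its subtree has at least $(\ell-g)L^{h-i-1}$ leaves. Adding the contributions proves the claim.

At the root, the claim with $i=0$ and $\ell=L$ gives $L^h$ leaves. Finally, $\log L=\Theta(p\log p)=\Theta(\log n)$ and $h=\Theta(\log n/\log\log n)$. $\square$

The unequal edge weights are essential. These graphs are perfect, so with unit weights an optimal coloring gives $UB_2=\mathrm{OPT}$, and the root alone is a search tree.

## A Branching Function

Consider the following game on a set $S\subseteq V$. We name a vertex $v\in S$. An opponent either *deletes* it, replacing $S$ by $S\setminus\{v\}$, or *takes* it, replacing $S$ by $S\cap N(v)$. The game ends when $S$ is a clique, possibly empty.

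The *depth* $d(S)$ is the smallest bound on the number of takes that we can guarantee. Thus $d(S)=0$ for a clique, and otherwise
$$d(S)=\min_{v\in S}\max\{d(S\setminus\{v\}),\ 1+d(S\cap N(v))\}.\tag{2}$$
Depth is monotone. A strategy for $S$ works for any subset, by treating named vertices outside the subset as deleted.

Algorithm 1 turns small depth into a branching set. It follows the recursive search of Ehrenfeucht and Haussler (1989); see also Bergougnoux, Korhonen, and Razgon (2023).

```
Algorithm 1: DepthBranches(S, r)
1: B ← the empty list
2: while S is not a clique do
3:     if r = 0 then return fail
4:     find v ∈ S with DepthBranches(S ∩ N(v), r − 1) ≠ fail
5:     if there is no such v then return fail
6:     append v to B;  S ← S \ {v}
7: end while
8: if S ≠ ∅ then append any vertex of S to B
9: return B
```

**Lemma 4.** *Every graph has a search tree that uses only the pivot rule and has at most $(n+1)n^{d(V)}$ nodes. It can be built in $n^{O(d(V)+1)}$ time.*

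*Proof.* By induction on $r$, Algorithm 1 succeeds exactly when $d(S)\le r$. Indeed, if $d(S)\le r$, then (2) and monotonicity supply a vertex in every iteration. Conversely, applying (2) backwards along a successful run gives $d(S)\le r$. Each call makes at most $n^2$ recursive calls, so the time is $n^{2r+O(1)}$.

At each search node, use the list returned for the least successful $r$, namely $r=d(S)$. The vertex appended in Step 8 is complete to the pruned set, so the pivot rule holds. If $r\ge1$, there are at most $n$ children, each of depth at most $r-1$. If $r=0$, the subtree is a path. Hence there are at most $n^{d(V)}$ leaves, and each root-to-leaf path has at most $n+1$ nodes. $\square$

## Running-Time Analysis

Fix $t\ge2$, and let $G$ be $CP_t$-free. Of two nonadjacent vertices, one lies in at most half of the maximal cliques. Always naming such a vertex gives $d(V)\le\log_2\mu(V)=O(\log n)$.

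To do better, we want to divide $\mu$ by a growing factor $k$. A vertex that achieves this need not exist. We will show that two takes achieve it, apart from a number of exceptions polynomial in $k$.

Let $Q=k^{2t}$, where the integer $k\ge2$ is large enough in terms of $t$ that
$$Q^2e^{-k}<1\qquad\text{and}\qquad(k^2+1)^{t-1}<Q.\tag{3}$$

We define a *rank* for pairs $(X,Y)$ of disjoint cliques. Every pair has rank at least $0$, and it has rank at least $1$ if $X$ is not complete to $Y$. For $s\ge1$, it has rank at least $s+1$ if there are *witnesses* $X'\subseteq X$ and $Y_1,\dots,Y_m\subseteq Y$, with $1\le m\le Q$, such that

- every vertex of $X'$ is complete to some $Y_i$, and
- every pair $(X',Y_i)$ has rank at least $s$.

These conditions are preserved when $X$ or $Y$ grows. In particular, rank at least $s+1$ implies rank at least $s$. Some vertex of $X'$ has a non-neighbor in $Y$, so some $Y_i$ is a proper subset of $Y$. By induction, rank at least $s$ implies $|Y|\ge s$. Let $\rho(X,Y)$ be the largest $s$ for which the pair has rank at least $s$.

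**Lemma 5.** *If $X=X_1\cup\dots\cup X_r$, then $\rho(X,Y)\le\sum_j\rho(X_j,Y)$.*

*Proof.* We show by induction on $s$ that $\rho(X,Y)\ge s$ forces the sum to be at least $s$. This is clear for $s\le1$.

Let $X',Y_1,\dots,Y_m$ witness rank at least $s+1\ge2$, and suppose the sum is at most $s$. For each $i$, induction and monotonicity give
$$s\le\sum_j\rho(X_j\cap X',Y_i)\le\sum_j\rho(X_j,Y)\le s.$$
Thus $\rho(X_j\cap X',Y_i)=\rho(X_j,Y)$ for all $i$ and $j$. Choose $j$ with $\rho(X_j,Y)\ge1$. Then $X_j\cap X'$ and $Y_1,\dots,Y_m$ witness that $(X_j,Y)$ has rank at least $\rho(X_j,Y)+1$, a contradiction. $\square$

**Lemma 6.** *Let $r\ge0$. If $G[X\cup Y]$ is $CP_{r+1}$-free, then $\rho(X,Y)\le Q^r-1$.*

*Proof.* We use induction on $r$. For $r=0$, the set $X$ is complete to $Y$, and the rank is $0$. For $r\ge1$, we may assume $\rho(X,Y)=s+1\ge2$, with witnesses $X',Y_1,\dots,Y_m$.

Let $X_i$ be the set of vertices of $X'$ complete to $Y_i$. These sets cover $X'$. By Lemma 5, for each $i$ there is an index $f(i)$ such that
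$$\rho(X_{f(i)},Y_i)\ge s/Q>0.$$

Choose $j$ on a cycle of the map $f$, and choose $x\in X_{f(j)}$ that is not complete to $Y_j$. The vertex $x$ is complete to $Y_{f(j)}$. Following the cycle from $f(j)$ to $j$, we find an index $i$ such that $x$ is complete to $Y_i$ but has a non-neighbor $y\in Y_{f(i)}$.

By definition, $y$ is complete to $X_{f(i)}$. Therefore $x\notin X_{f(i)}$ and $y\notin Y_i$. Since $X$ and $Y$ are cliques, the nonadjacent vertices $x$ and $y$ are both complete to $X_{f(i)}\cup Y_i$. This set must then induce a $CP_r$-free graph. By induction, $s/Q\le Q^{r-1}-1$, and so $s+1\le Q^r-1$. $\square$

The next lemma connects rank with maximal cliques. Let $X,Y\subseteq S$ be disjoint cliques. For $x\in X$, let $Y_x$ be the set of $y\in Y$ such that more than $\mu(S)/k$ maximal cliques of $G[S]$ contain both $x$ and $y$. Note that $x$ is complete to $Y_x$.

**Lemma 7.** *If $X$ is not complete to $Y$, then $\rho(X,Y_x)<\rho(X,Y)$ for some $x\in X$.*

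*Proof.* Choose $x_1,x_2,\dots,x_m\in X$ greedily, for as long as possible, so that $x_j$ is complete to none of $Y_{x_1},\dots,Y_{x_{j-1}}$. No vertex repeats. At the end, every vertex of $X$ is complete to some $Y_{x_i}$.

We show that $m<Q$, using the sampling argument of Dudley (1978). Suppose $m\ge Q$. Draw $k^2$ maximal cliques $Z_1,\dots,Z_{k^2}$ of $G[S]$ independently and uniformly, and put
$$T(x)=\{l: x\text{ is not complete to }Z_l\cap Y\}.$$
For $i<j$, the vertex $x_j$ has a non-neighbor $y\in Y_{x_i}$. Each $Z_l$ contains both $x_i$ and $y$ with probability greater than $1/k$. In that event, $l\in T(x_j)\setminus T(x_i)$. Hence $T(x_i)=T(x_j)$ has probability at most $e^{-k}$. By (3), some outcome makes $T(x_1),\dots,T(x_Q)$ distinct.

By (3) and Fact 3, these sets shatter a set $T$ of $t$ indices. For each $l\in T$, choose $u_l\in X$ with $T(u_l)\cap T=\{l\}$, and choose a non-neighbor $v_l\in Z_l\cap Y$ of $u_l$. Then $u_l$ is adjacent to $v_{l'}$ exactly when $l\ne l'$. These $2t$ vertices are distinct and induce $CP_t$, a contradiction. So $m<Q$.

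If $\rho(X,Y_{x_i})\ge\rho(X,Y)$ for all $i$, then $X$ and $Y_{x_1},\dots,Y_{x_m}$ witness rank at least $\rho(X,Y)+1$. This is impossible, so one of the $x_i$ is the required vertex. $\square$

**Theorem 2.** *For every fixed $t\ge2$, every $CP_t$-free graph has $d(V)=O(\log n/\log\log n)$. Consequently, it has a search tree of size $n^{O(\log n/\log\log n)}$ that uses only the pivot rule and can be built in $n^{O(\log n/\log\log n)}$ time.*

*Proof.* We play the game in two phases.

*Phase 1.* While $G[S]$ has an independent set of size $k$, name the vertex of that set lying in the fewest maximal cliques of $G[S]$. A clique contains at most one of the $k$ vertices. Thus each take divides $\mu(S)$ by at least $k$.

*Phase 2.* By Fact 2, the remaining set can be partitioned into cliques $V_1,\dots,V_q$ with $q\le k^{2t}$. Keep this partition fixed, and let
$$\Phi(S)=\sum_{i<j}\rho(S\cap V_i,S\cap V_j).$$
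This nonnegative integer never increases. By Lemma 6, it is at most $k^{4t}Q^t\le k^{4t^2}$.

We proceed in rounds while $S$ is not a clique. Choose $i<j$ such that $X=S\cap V_i$ is not complete to $Y=S\cap V_j$. Compute the sets $Y_x$ for the current $S$, and name the vertex $x$ given by Lemma 7. If it is deleted, the round ends. If it is taken, name the surviving vertices of $Y\setminus Y_x$ one at a time, until one is taken or none remains. We finish the round even if $S$ becomes a clique, which can only increase the count of takes.

Every round shrinks $S$ and has one of three outcomes.

1. No vertex is taken.
2. Only $x$ is taken. The surviving part of $Y$ lies in $Y_x$, so $\Phi$ decreases by at least one.
3. Both $x$ and some $y\in Y\setminus Y_x$ are taken. By the definition of $Y_x$, the value $\mu(S)$ is divided by at least $k$.

Since $\mu$ never increases and is always at least $1$, Fact 1 gives
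$$d(V)\le2\log_k\mu(V)+k^{4t^2}\le\frac{4t\ln n}{\ln k}+k^{4t^2}.$$
Take $k=\lfloor(\ln n)^{1/(5t^2)}\rfloor$, which satisfies (3) for large $n$. Then $d(V)\le(20t^3+o(1))\ln n/\ln\ln n$. Lemma 4 completes the proof. $\square$

The depth bound does not involve weights, and it also applies to clique complexes.

**Corollary 1.** *For fixed $t\ge2$, the clique complex of a $CP_t$-free graph has total Betti number $n^{O(\log n/\log\log n)}$ over every field.*

*Proof.* Let $b(S)$ be the sum of the reduced Betti numbers of the clique complex of $G[S]$. For every $v\in S$, we have $b(S)\le b(S\setminus\{v\})+b(S\cap N(v))$ (Adiprasito, Nevo, and Tancer 2020, Lemma 2.4, credited there to Adamaszek). Also, $b(S)\le1$ when $S$ is a clique. Expand the inequality along an optimal strategy. A play is determined by its sequence of taken vertices, so $b(V)\le(n+1)^{d(V)}$. Now apply Theorem 2. $\square$

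## Conclusions

Forbidding a cocktail party graph $CP_t$ makes MEWCP polynomial-time solvable. For every fixed $t\ge5$, however, the best search by pivots and coloring bounds needs $n^{\Theta(\log n/\log\log n)}$ nodes in the worst case. A solver that is polynomial on these classes therefore needs a mechanism beyond the two pruning rules.

Our lower bound does not cover $t\le4$, nor pivots on vertices deleted at ancestors. Corollary 1 also does not settle the question of Adiprasito, Nevo, and Tancer whether the total Betti number is polynomial.

## References

Adiprasito, K.; Nevo, E.; and Tancer, M. 2020. On Betti numbers of flag complexes with forbidden induced subgraphs. *Math. Proc. Cambridge Philos. Soc.* arXiv:1602.01761.

arXiv:2612.18083. 2026. On the output-sensitive complexity of Bron–Kerbosch algorithms. Preprint.

Balas, E.; and Yu, C. S. 1989. On graphs with polynomially solvable maximum-weight clique problem. *Networks*, 19: 247–253.

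Bergougnoux, B.; Korhonen, T.; and Razgon, I. 2023. New width parameters for independent set: One-sided-mim-width and neighbor-depth. arXiv:2302.10643.

Bron, C.; and Kerbosch, J. 1973. Algorithm 457: Finding all cliques of an undirected graph. *Commun. ACM*, 16: 575–577.

Chvátal, V. 1977. Determining the stability number of a graph. *SIAM J. Comput.*, 6: 643–662.

Ciccarelli, F.; Dose, V.; Furini, F.; and Monaci, M. 2025. Strength of the upper bounds for the edge-weighted maximum clique problem. arXiv:2507.06898.

Conte, A.; and Tomita, E. 2022. On the overall and delay complexity of the CLIQUES and Bron-Kerbosch algorithms. *Theor. Comput. Sci.*, 899: 1–24.

Dudley, R. M. 1978. Central limit theorems for empirical measures. *Ann. Probab.*, 6: 899–929.

Ehrenfeucht, A.; and Haussler, D. 1989. Learning decision trees from random examples. *Inf. Comput.*, 82: 231–246.

Januszkiewicz, T.; and Świątkowski, J. 2003. Hyperbolic Coxeter groups of large dimension. *Comment. Math. Helv.*, 78: 555–583.

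Liu, L.; Xiao, M.; and Zhou, Y. 2024. A fast exact solver with theoretical analysis for the maximum edge-weighted clique problem. In *Proceedings of AAAI*.

San Segundo, P.; Coniglio, S.; Furini, F.; and Ljubić, I. 2019. A new branch-and-bound algorithm for the maximum edge-weighted clique problem. *Eur. J. Oper. Res.*, 278: 76–90.

Sauer, N. 1972. On the density of families of sets. *J. Combin. Theory Ser. A*, 13: 145–147.

Shelah, S. 1972. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.*, 41: 247–261.

Shimizu, S.; Yamaguchi, K.; and Masuda, S. 2020. A maximum edge-weight clique extraction algorithm based on branch-and-bound. *Discrete Optim.*, 37: 100583.

Tsukiyama, S.; Ide, M.; Ariyoshi, H.; and Shirakawa, I. 1977. A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.*, 6: 505–517.

Wagon, S. 1980. A bound on the chromatic number of graphs without certain induced subgraphs. *J. Combin. Theory Ser. B*, 29: 345–346.
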